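# Worst-Case Limits of Single-Period Cutting Planes for Multi-Vehicle Inventory Routing with Time-Invariant Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avella, Boccia, and Wolsey (2018) strengthen the arc formulation of the Inventory Routing Problem (IRP) with inequalities derived from a single period. We determine, up to a constant factor, the worst-case gap that any such inequalities can achieve. We assume the Maximum Level policy, time-invariant data, symmetric metric travel costs and an amply stocked supplier, and we compare costs per period over a long horizon. Suppose that one period's demands can be loaded on the fleet leaving a fraction $\varepsilon$ of each vehicle empty. We construct instances with $\Theta(1/\varepsilon)$ vehicles on which the optimal cost is $\Omega(1/\varepsilon)$ times the linear programming bound. This remains true after adding every inequality valid for a fixed number of consecutive periods, every single-client inequality, and every multiperiod capacitated subtour inequality. Conversely, for any number of clients and vehicles, subtour, capacitated subtour and elementary lot-sizing inequalities already give a ratio of $O(1/\varepsilon)$. So when the fleet size is unrestricted, single-period cuts can improve the worst-case ratio by at most a constant factor.

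**Keywords:** inventory routing • valid inequalities • integrality gap

## 1. Introduction

In the Inventory Routing Problem (IRP), a supplier uses a fleet of capacitated vehicles to keep a set of clients stocked over a number of periods. It chooses delivery dates, quantities and routes so as to minimize storage and travel costs. Under the Maximum Level (ML) policy, any delivery that respects the client's stock bound is allowed.

Exact algorithms depend on the strength of a linear programming (LP) bound. Avella, Boccia, and Wolsey (2018) improve this bound with Disjoint Route (DR) inequalities, which are valid for a single-period substructure, and test them on multi-vehicle instances with time-invariant data. We ask how far this approach could go on such data if all single-period inequalities were available.

### 1.1. Literature Review

The standard test instances are due to Archetti et al. (2007). Stronger formulations have come from multiperiod inequalities (Coelho and Laporte 2014), single-client lot-sizing reformulations (Avella, Boccia, and Wolsey 2015), and route delivery patterns (Desaulniers, Rakke, and Coelho 2016). These papers measure strength computationally.

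The closest worst-case results concern models without vehicle capacities. For time-varying demands, Bosman and Olver (2020), improving on Nagarajan and Shi (2016), round an LP within a factor $O(\log\log\min(n,T))$, where $n$ is the number of clients and $T$ the horizon. Fukunaga, Nikzad, and Ravi (2014) obtain a constant factor when schedules are required to be periodic. Bosman et al. (2018) treat time-invariant demands and stock bounds without storage costs. Their factors are constant on trees and logarithmic in general metrics. For capacitated models with constant demand rates, Anily and Federgruen (1990) and Chan, Federgruen, and Simchi-Levi (1998) give asymptotic analyses of particular classes of policies.

Our upper bound borrows several tools:

- power-of-two replenishment intervals (Roundy 1985);
- the radial bound and tour partitioning (Haimovich and Rinnooy Kan 1985);
- Euler partitions (Gabow 1976);
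- recursive halving of the workload, which Bosman et al. (2018) use on trees;
- the distance to the nearest earlier point (Imase and Waxman 1991).

The growing of sets in Section 4 is in the spirit of Goemans and Williamson (1995).

### 1.2. Outline of the Paper

Section 2 gives the formulation, the assumptions and the relaxations. Section 3 constructs instances on which single-period cuts leave a gap of order $1/\varepsilon$ (Theorem 1). The next three sections show that no larger order is possible. Section 4 turns fractional routes into a family of acyclic networks. Section 5 spreads these networks over time with balanced loads. Section 6 derives the upper bound (Theorem 2) and combines the two results. Section 7 discusses their scope.

## 2. Problem Definition and Formulation

Let $I$ be the set of clients, $0$ the supplier, and $I_0=I\cup\{0\}$. There are $K$ vehicles of capacity $C$ in each period $t=1,\dots,T$. Client $i$ has demand $D^i$ per period and maximum level $W^i$. The supplier receives $D^0$ units per period. The unit storage cost at $i\in I_0$ is $h^i\ge0$, and the travel cost of arc $ij$ is $c^{ij}\ge0$.

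The variables are the deliveries $x^i_t$, the closing stocks $s^i_t$, the binary visit and arc variables $z^i_t$ and $y^{ij}_t$, and the integer number of routes $z^0_t$. The initial stocks $s^i_0$ are given. We write $\delta^-(S)$ and $\delta^+(S)$ for the arcs entering and leaving $S$, and $c(y)=\sum_{ij}c^{ij}y^{ij}$. A vector applied to a set denotes the sum over that set.

The problem is to minimize $\sum_t\sum_{i\in I_0}h^is^i_t+\sum_t c(y_t)$ subject to, for all $t$,

$$s^0_t=s^0_{t-1}+D^0-x_t(I),\qquad s^i_t=s^i_{t-1}+x^i_t-D^i\quad(i\in I),\tag{1}$$

$$s^0_t\ge0,\qquad 0\le s^i_t\le W^i-D^i,\qquad 0\le x^i_t\le W^iz^i_t\quad(i\in I),\tag{2}$$

$$y_t(\delta^-(i))=y_t(\delta^+(i))=z^i_t\le z^0_t\le K\quad(i\in I_0),\tag{3}$$

$$y_t(\delta^-(S))\ge z^i_t\quad(i\in S\subseteq I),\tag{4}$$

$$C\,y_t(\delta^-(S))\ge x_t(S)\quad(S\subseteq I).\tag{5}$$

Let $OPT(T)$ be the optimal value. We call an instance *stationary* if the following hold.

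- The data do not depend on $t$, with $0<D^i\le W^i$ and $0\le s^i_0\le W^i-D^i$.
- The travel costs are symmetric and satisfy the triangle inequality.
- $D^0=D(I)$, and the total initial stock $B=\sum_{i\in I_0}s^i_0$ is at least $2\sum_{i\in I}(W^i-D^i)$.

By the last condition, the total stock is always $B$ and the supplier's stock lies in $[B/2,B]$.

The instance has *slack* $\varepsilon\in(0,1)$ if the demands $D^i$ can be packed in $K$ bins of size $(1-\varepsilon)C$.

**The basic relaxation.** $LP_0(T)$ is the value of the LP relaxation of (1)–(5) together with the lot-sizing inequalities

$$s^i_t\ge pD^i\Big(1-\sum_{u=t+1}^{t+p}z^i_u\Big)\qquad(i\in I,\ p\ge1,\ t+p\le T).\tag{6}$$

These say that a client who is not visited for $p$ periods must hold the corresponding demand in stock.

**The strengthened relaxations.** For $k\ge2$, $LP_k(T)$ is the value obtained by adding three further families.

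(a) All inequalities valid for the mixed-integer set (1)–(5) restricted to $k$ consecutive periods, where the entering stocks are free within their bounds.

(b) All inequalities valid for the lot-sizing set of one client over the whole horizon.

(c) The multiperiod capacitated subtour inequalities, for every interval $H$ and every $S\subseteq I$:

$$\sum_{t\in H}y_t(\delta^-(S))\ge\Big\lceil\frac1C\sum_{i\in S}\big(|H|D^i-(W^i-D^i)\big)\Big\rceil.\tag{7}$$

The single-period set of Avella, Boccia, and Wolsey (2018) consists of the routing constraints of period $t$ and the stock constraints of periods $t$ and $t+1$. Family (a) with $k=2$ therefore contains all of its valid inequalities, and in particular all DR inequalities.

## 3. A Lower Bound for All Single-Period Cuts

**Theorem 1.** *Let $k\ge2$ and $r\ge1$ be integers, and let $m=(2k+3)r$. There is a stationary instance with $m+1$ vehicles, zero storage costs, and slack $\varepsilon=1/(128(k+1)m+1)$ such that, for all $T\ge k$,*

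$$LP_k(T)\le2T\qquad\text{and}\qquad OPT(T)\ge\frac{mT}{2k+2}-4(k+1)m.$$

*Its long-run ratio is therefore at least $m/(4k+4)\ge1/(516(k+1)^2\varepsilon)$.*

The idea is that $m$ vehicles each have a little spare room. The relaxation gathers all of this room in one vehicle, which then makes the only expensive trip. A true solution loses part of the room for reasons of parity, and no window of $k$ periods reveals the loss.

### 3.1. The Instance

Put $a=2k+1$, $g=2k+3$, $\theta=1/(8k+8)$, and $C=16m+\theta$. There are two locations: the depot, and a remote site at distance 1.

| Clients | Number | Location | $D^i$ | $W^i-D^i$ |
|---|---|---|---|---|
| large | $m$ | depot | $C-2$ | $a$ |
| small | $16r$ | depot | $g$ | $0$ |
| remote | $m$ | remote site | $2-\theta$ | $0$ |

The supplier starts with $2ma$ units. Each large client starts with a stock $s^*\in[0,a]$ fixed below.

Pair each large client with a remote client, and put all small clients in the last vehicle. Every vehicle then carries exactly $C-\theta$. So the slack is $\theta/C$, which equals the stated $\varepsilon$.

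### 3.2. The Fractional Solution

**Proposition 1.** *$LP_k(T)\le2T$ for all $T\ge k$.*

**Proof.** We define a random integer solution for a window of $k$ periods. Choose disjoint sets $\Lambda_1,\dots,\Lambda_k$ of $2r$ large clients each, uniformly at random. The routes in the $j$th period of the window are as follows.

- Each client of $\Lambda_j$ receives $C-g$, and its vehicle then serves one small client. These $2r$ small clients are distinct and are assigned uniformly at random.
- Each other large client receives $C$ on a route of its own.
- The last vehicle serves the remaining $14r$ small clients and then all remote clients, in a fixed order. Its load is less than $14m+2m\le C$.

A large client's stock falls by $a$ in the first case and rises by $2$ in the second. Let the clients of $\Lambda_j$ enter the window with stock $a-2(j-1)$, and the other large clients with stock $0$. All stocks then stay in $[0,a]$. Give the supplier the rest of the total stock $B$. The solution is feasible for the window and costs $2$ per period.

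In each period, the expected change in a large client's stock is $2(1-2/g)-2a/g=0$. The expected stock is thus a constant, which we take as $s^*$. The routes have the same distribution in each period. Let $\bar y$ be their expected arc vector.

Now set $y_t=\bar y$, $x^i_t=D^i$, $z^i_t=1$, $z^0_t=m+1$ and $s^i_t=s^i_0$ for all $t$. On every window this point is an average of integer solutions, so it satisfies (1)–(5) and family (a). For each single client it is a feasible solution with integer $z^i$, so it satisfies (6) and family (b).

It remains to check (7). For $|H|=1$ it belongs to family (a), so let $|H|\ge2$. Suppose that $S$ contains $\ell$ large and $b$ small clients, and that its small and remote clients have total demand $v$. Let $\pi$ be the probability that the last vehicle meets $S$. Counting the routes that meet $S$ gives

$$\bar y(\delta^-(S))\ge\ell+\pi+\frac b8\cdot\frac{m-\ell}m.\tag{8}$$

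The sum on the right of (7) equals $|H|(\ell C-2\ell+v)-a\ell$.

*Case $v\le C/4$.* If $v=0$, then (7) is immediate. Otherwise $\pi\ge7/8$, and (7) follows from $\lceil|H|/4\rceil\le7|H|/8$.

*Case $C/4<v\le C$.* The set $S$ contains a remote client or more than $4r$ small clients. Hence $\pi=1$, which suffices.

*Case $v>C$.* Again $\pi=1$. Also $b>14r$ and $v\le C+2m$. Put $\eta=|H|(m-\ell)$. By (8), it suffices to show that

$$\frac{7\eta}{4g}\ge\Big\lceil\frac{2\eta-a\ell}C\Big\rceil.$$

This is clear if $2\eta\le a\ell$. Otherwise $\eta\ge a$: for $\ell\ge2$ this follows from $2\eta>a\ell$, and for $\ell\le1$ from $\eta\ge m-1$. Then $7\eta/(4g)\ge\max(1,4\eta/C)\ge\lceil2\eta/C\rceil$. □

### 3.3. Integer Solutions

**Proof of Theorem 1.** By Proposition 1, only the bound on $OPT(T)$ is left. Consider a feasible solution. Small and remote clients receive exactly their demand in every period. A large client receives at least $C-2-a=C-g>C/2$. So the large clients are always on $m$ different routes.

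Fix a large client and a period in which its route serves no remote client. The route serves at most one small client. If it serves one, the large client's stock must fall from exactly $a$ to $0$, and we call the period a *drop*. Otherwise the stock changes by $2$ minus the unused capacity of the route.

We claim that in any $2k+2$ consecutive periods without a remote visit, this client's routes leave at least one unit of capacity unused in total.

(i) Suppose there are two successive drops, with $d$ periods between them. The stock rises from $0$ to $a$ in these periods, so their unused capacity is $2d-a$. This is a nonnegative odd integer.

(ii) Suppose there is at most one drop. Then some $k+1$ consecutive periods contain no drop, and their unused capacity is at least $2(k+1)-a=1$.

Total demand per period is $(m+1)(C-\theta)$. So the whole fleet leaves at most $(m+1)\theta T+ma$ units unused over the horizon. Divide the horizon into blocks of $2k+2$ periods, and apply the claim to each block and each large client. The number of routes that reach the remote site is at least

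$$m\Big\lfloor\frac T{2k+2}\Big\rfloor-(m+1)\theta T-ma\ \ge\ \frac{mT}{4k+4}-(2k+2)m.$$

Each such route costs at least $2$. □

## 4. From Fractional Routes to Acyclic Networks

We now turn to the upper bound. In this section, capacities and stocks play no role, and distinct nodes are at positive distance.

Let $J$ be a set of clients with *frequencies* $f_u\in\{1,2,4,\dots\}$. Order $J$ by nonincreasing frequency and place the depot first. We write $v<u$ if $v$ precedes $u$.

A *plan* assigns to each $u\in J$ a node $\sigma(u)<u$. It also assigns to each $w\in J\cup\{0\}$ an acyclic directed multigraph $N_w$. The nodes of $N_w$ are a source $w^+$ and a sink $w^-$, both located at $w$, and the clients $u$ with $\sigma(u)=w$. Each such client has in-degree and out-degree $f_u$. The cost of the plan is the total length of its arcs.

**Proposition 2.** *Let $y$ be a nonnegative integer vector on the arcs of $J\cup\{0\}$ such that $y(\delta^+(S))\ge f_u$ whenever $u\in S\subseteq J$. Then there is a plan of cost at most $219\,c(y)$.*

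Each client will receive a region, and will send 16 times its frequency out of that region. The other clients of the region grow subregions until they catch enough of this flow. The factor 16 lets the flow created in each subregion pay for the detours made to reach its center.

### 4.1. Regions

Let $r_u=\min_{v<u}c^{uv}$. The *parent* of $u$ is the last client $v<u$ with $c^{uv}<r_v/4$. If there is no such client, $u$ is a *root*. Let $V_u$ consist of $u$ and its descendants.

**Lemma 1.** *For clients $u$ and $a$:*

*(i) if $v\in V_u$, then $c^{uv}\le r_u/3$;*

*(ii) if $u<a$ and $v\in V_a$, then $\frac23c^{ua}\le c^{uv}\le\frac43c^{ua}$;*

*(iii) if $v\in(J\cup\{0\})\setminus V_u$, then $c^{uv}\ge r_u/6$.*

**Proof.** Note that $r_a\le c^{ua}$ whenever $u<a$.

For (i), use induction from the leaves. If $v\in V_a$ for a child $a$ of $u$, then $c^{uv}\le c^{ua}+r_a/3\le\frac43c^{ua}\le r_u/3$.

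Part (ii) follows from $c^{av}\le r_a/3\le c^{ua}/3$.

Part (iii) is clear if $v<u$. Otherwise let $a$ be the earliest among $v$ and its ancestors that satisfies $a>u$. Since $v\notin V_u$, the client $a$ is a root or has a parent before $u$. Hence $c^{ua}\ge r_u/4$, and (ii) applies. □

List the children of $u$ as $a_1,\dots,a_d$ by nondecreasing distance from $u$. For $0\le j\le d$, the set

$$X=\{u\}\cup V_{a_1}\cup\dots\cup V_{a_j}$$

is a *region* with *center* $u$. Its *radius* is $\rho=c^{ua_{j+1}}$ if $j<d$, and $\rho=r_u/4$ if $j=d$. In both cases $\rho\le r_u/4$. Regions have the following properties.

(R1) The nodes of $X$, and those of $V_{a_{j+1}}$ if $j<d$, are within $4\rho/3$ of $u$.

(R2) The nodes outside $X$ are at distance at least $2\rho/3$ from $u$.

(R3) A region centered at $v\in X\setminus\{u\}$ lies in $X$ and has radius at most $\rho/4$.

The first two follow from Lemma 1. For the third, $v\in V_{a_i}$ with $i\le j$ gives $r_v\le r_{a_i}\le c^{ua_i}\le\rho$.

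### 4.2. The Flow in One Region

Fix a region $X$ with center $w$. Take $16y^e$ copies of each arc $e$ with tail in $X$, and merge all nodes outside $X$ into a sink $*$. By the max-flow min-cut theorem, this graph has $16f_w$ arc-disjoint paths from $w$ to $*$.

We subdivide the arcs so that flow can be caught one unit at a time. For each $v\in X\setminus\{w\}$, insert a new node, called a *gate of $v$*, on each arc copy that enters $V_v$. If a copy enters several of these nested sets, its gates appear in order from the largest set to the smallest. All its gates are located at its head. Thus the first piece of the copy carries the whole length, and the other pieces have length zero.

Let $\widehat V_v$ be $V_v$ together with the gates of all its members. By construction, every piece that enters $\widehat V_v$ ends at a gate of $v$.

For $u\in X\setminus\{w\}$, a *hub* of $u$ consists of $\{u\}\cup\widehat V_{a_1}\cup\dots\cup\widehat V_{a_j}$ and, if $j<d$, any subset of the gates of $a_{j+1}$. Its clients form a region with center $u$. The hub is *full* if $j=d$.

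Hubs with disjoint regions are disjoint, because a hub can contain a gate of $v$ only if it contains the parent of $v$. Also, an arc with both ends in the region of a hub has all its gates in that hub.

**Lemma 2.** *There are hubs whose regions partition $X\setminus\{w\}$, and an acyclic $0$–$1$ flow of value $16f_w$ from $w$ to $*$ in the graph with these hubs contracted, such that for each center $u$:*

*(i) the hub is $\{u\}$, or at most $f_u$ units pass through it;*

*(ii) the hub is full, or at least $f_u$ units pass through it.*

**Proof.** Start with singleton hubs and any acyclic $0$–$1$ flow of value $16f_w$. Then (i) holds. While some hub violates (ii), enlarge it as follows.

If some gate of $a_{j+1}$ is missing from the hub, add it. A gate has one entering piece, so the flow entering the hub grows by at most one. It therefore remains at most $f_u$.

Otherwise add all of $\widehat V_{a_{j+1}}$, and discard the hubs centered in $V_{a_{j+1}}$. No other region meets $V_{a_{j+1}}$, since such a region would also contain $u$. So the regions still form a partition. Every piece entering $\widehat V_{a_{j+1}}$ ends at a gate that was already in the hub. Hence the flow entering the hub does not grow.

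After either step, delete loops and directed cycles from the flow. This preserves its value and increases the flow through no hub, so (i) still holds. Each step reduces the number of nodes of the contracted graph, and the process terminates. □

Call a center $u$ *fed* if at least $f_u$ units pass through its hub.

### 4.3. Construction and Cost of the Plan

**Proof of Proposition 2.** Give each root $u$ the region $V_u$, and regard it as not fed. Apply Lemma 2 to these regions, then to the regions it produces, and so on. Each client $u$ becomes the center of exactly one region $X_u$, with radius $\rho_u$. These regions form a laminar family. If $u$ is not fed, then $\rho_u=r_u/4$.

Let $U_w$ be the set of centers produced from $X_w$. Let $Y_w$ be the sum of $c^ey^e$ over the arcs $e$ that have both ends in $X_w$, but not both in one $X_u$ with $u\in U_w$. Each arc counts for at most one $w$, so $\sum_wY_w\le c(y)$. Put

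$$\Phi=\sum_{u\in J}f_u\rho_u.$$

Decompose the flow of $X_w$ into $16f_w$ paths. Turn each path into a walk in the metric space by crossing every hub through its center. Stop the walk just before its *exit arc*, the arc that leaves $X_w$. Let $L_w$ be the total length of these walks.

Crossing a singleton hub costs nothing. Crossing any other hub costs at most $8\rho_u/3$ by (R1). Lemma 2(i) then gives $L_w\le16Y_w+\frac83\sum_{u\in U_w}f_u\rho_u$. Summing over $w$,

$$\sum_wL_w\le16\,c(y)+\tfrac83\Phi.\tag{9}$$

We next bound $\Phi$. By (R2), each walk together with its exit arc has length at least $2\rho_w/3$. So the walk or its exit arc has length at least $\rho_w/3$. In the latter case, charge $\rho_w/3$ to that copy of the arc.

A copy of $e$ is charged at most once by each region containing its tail. These regions are nested, and by (R3) their radii decrease by a factor of at least 4. Since no charge exceeds $c^e$, the copy is charged at most $\frac43c^e$ in total. Therefore

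$$\tfrac{16}3\Phi\le\sum_wL_w+\tfrac{64}3\,c(y).\tag{10}$$

Combining (9) and (10) gives $\Phi\le14\,c(y)$.

To form $N_w$, return each walk to $w$, which at most doubles its length. Then shortcut the walks so that they visit only the fed centers $u\in U_w$, each exactly $f_u$ times in total. Set $\sigma(u)=w$ for these centers. All the walks respect one topological order of the acyclic flow, so $N_w$ is acyclic. The network $N_0$ starts empty.

If $u$ is not fed, let $\sigma(u)=v$ be a nearest earlier node. Add to $N_v$ exactly $f_u$ copies of each of the arcs $v^+u$ and $uv^-$. This costs $2f_ur_u=8f_u\rho_u$ and creates no cycle.

The total cost is at most

$$2\sum_wL_w+8\Phi\ \le\ 32\,c(y)+\tfrac{40}3\Phi\ \le\ 219\,c(y).\qquad□$$

## 5. Scheduling with Balanced Loads

Fix $Q>0$, and suppose that each visit to client $u$ has a load $q_u\in[0,Q]$. The *load* of a plan is $\sum_uf_uq_u$.

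A *split* of a plan is a pair of plans with two properties. Every client with $f_u\ge2$ occurs in both, with frequency $f_u/2$. Every client with $f_u=1$ occurs in exactly one, with frequency 1.

**Lemma 3.** *Consider a plan of cost $L$ on $J$, and let $\Delta$ be the diameter of $J\cup\{0\}$.*

*(i) If all frequencies are 1, there is a tour through $J\cup\{0\}$ of length at most $L$.*

*(ii) There is a split of total cost at most $L$.*

*(iii) There is a split of total cost at most $L+4\Delta$ whose two loads differ by at most $5Q$.*

**Proof.** First process the clients $w$ with $f_w=1$, from last to first. All clients of $N_w$ have frequency 1, so $N_w$ consists of internally disjoint paths from $w^+$ to $w^-$. Move these clients, path after path, to a position just after $w$ in $N_{\sigma(w)}$. By the triangle inequality the cost does not increase. Afterwards $N_w$ is empty whenever $f_w=1$.

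In case (i), only $N_0$ remains, and its paths can be joined into one tour.

For (ii), form pairs of arcs as follows. At each client of frequency at least 2, pair up the entering arcs, and separately pair up the leaving arcs. These pairs must receive different colors. At each client of frequency 1, pair the entering arc with the leaving arc. These pairs must receive the same color.

Such a red–blue coloring exists. Treat each maximal path whose inner nodes have frequency 1 as a single object. Each object has at most one partner at its head and one at its tail, and a union of two matchings is bipartite. The two color classes are the required plans.

For (iii), give each arc the load of its head, with load zero for sinks. The pairs define a graph of maximum degree 2 on the set of arcs. List the arcs component by component, in order along each path or cycle. Reverse their colors one at a time in this order.

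Each step changes the red load minus the blue load by at most $2Q$, and reversing all colors negates this difference. At some stage, therefore, its absolute value is at most $Q$. At that stage at most two pairs violate their rule.

To repair a violated pair at a client $v$ of $N_w$, take one of its arcs $ab$ and replace it by $aw^-$ and $w^+b$. The new arc incident with $v$ gets the opposite color, and the other keeps the old color. This repairs the pair, affects no other pair, and creates no cycle. It adds at most $2\Delta$ to the cost and at most $2Q$ to the difference of the loads. □

**Proposition 3.** *Let $P$ be a power of two. Suppose that plans are given on disjoint client sets $J_j$, with costs $L_j$, loads $\omega_j$, and frequencies at most $P$. Let $\Delta_j$ be the diameter of $J_j\cup\{0\}$. Then there is a schedule for $P$ periods, with at most one tour per set and period, such that:*

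*(i) client $u$ is visited exactly once in each of the $f_u$ successive blocks of $P/f_u$ periods;*

*(ii) the total load in each period is at most $\sum_j\omega_j/P+10Q$;*

*(iii) the tours of $J_j$ have total length at most $L_j+2\Delta_j\omega_j/Q$.*

**Proof.** Halve the time interval recursively. In each interval, split a plan by Lemma 3(iii) if its current load exceeds $10Q$, and by Lemma 3(ii) otherwise. In both cases the two loads differ by at most $10Q$.

Take the sets in turn, and give the heavier plan of each split to the half-interval that is currently lighter. The total loads of the two halves then differ by at most $10Q$. When single periods are reached, apply Lemma 3(i).

Property (i) follows from the definition of a split. Each half-interval receives at most half the load of its interval plus $5Q$, which gives (ii).

For (iii), fix $j$, and suppose that Lemma 3(iii) is used in $N\ge1$ intervals. These form a subtree of the recursion tree that contains the root. They have $N+1$ pairwise disjoint child intervals outside this subtree. In each of these, the load of $J_j$ exceeds $(10Q-5Q)/2$. Hence $N\le2\omega_j/(5Q)$, and the added cost is at most $4\Delta_jN\le2\Delta_j\omega_j/Q$. □

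## 6. The Matching Upper Bound

**Theorem 2.** *Every stationary instance with slack $\varepsilon$ satisfies*

$$\limsup_{T\to\infty}\frac{OPT(T)}T\ \le\ \frac{27000}\varepsilon\,\liminf_{T\to\infty}\frac{LP_0(T)}T.$$

**Proof.** *Step 1: Averaging.* All variables are bounded independently of $T$. Choose a sequence of horizons that attains the lower limit, and along which the time averages of optimal LP solutions converge to a point $(\bar x,\bar y,\bar z,\bar s)$. The lower limit then equals $c(\bar y)+\sum_ih^i\bar s^i$.

By (1), $\bar x^i=D^i$. The averages satisfy (3)–(5). From (2), (5) and (6),

$$\bar z^i\ge\frac{D^i}{\min(W^i,C)},\qquad\bar s^i\ge pD^i(1-p\bar z^i)\quad\text{for all integers }p\ge1.\tag{11}$$

We construct a periodic solution with travel cost at most $27000\,c(\bar y)/\varepsilon$ per period, and with all stocks at most $3\bar s^i$. The construction uses only the constraints on the averages. We may therefore add a small constant to the distance between any two distinct nodes, and let it tend to zero at the end. So assume that these distances are positive.

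*Step 2: Distance classes.* For $\alpha>0$, let $S_\alpha=\{i\in I:c^{0i}\ge\alpha\}$. Let $\nu(\alpha)$ be the total value of $\bar y$ on the arcs entering or leaving $S_\alpha$. The triangle inequality gives $\int_0^\infty\nu\le c(\bar y)$. By (3) and (5), $\nu(\alpha)\ge2D(S_\alpha)/C$. Integrating,

$$R:=\sum_{i\in I}c^{0i}D^i\le\frac C2\,c(\bar y).\tag{12}$$

For each integer $j$, choose $\alpha_j$ to minimize $\nu$ over $(2^{j-1},2^j]$. Let $J_j=\{i:\alpha_j\le c^{0i}<\alpha_{j+1}\}$. Depot distances within a class differ by a factor of at most 4. Thus $\Delta_j\le8c^{0i}$ for all $i\in J_j$.

Form $y_j$ from $\bar y$ by keeping the arcs inside $J_j$ and redirecting the arcs that leave $J_j$ to the depot. By (3) and (4), $y_j(\delta^+(S))\ge\bar z^i$ for $i\in S\subseteq J_j$.

A redirected arc originally crossed a threshold $\alpha_l$ with $l\in\{j,j+1\}$, and its new length is at most $2^{l+1}$. Hence

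$$\sum_jc(y_j)\le c(\bar y)+\sum_l2^{l+1}\nu(\alpha_l)\le c(\bar y)+4\int_0^\infty\nu\le5\,c(\bar y).\tag{13}$$

*Step 3: Delivery intervals.* Put $Q=\varepsilon C/12$. Let $p_i$ be the largest power of two not exceeding $\max(1,\varepsilon/(12\bar z^i))$. Then $1/p_i\le24\bar z^i/\varepsilon$. If $p_i\ge2$, then (11) gives

$$p_iD^i\le Q,\qquad p_iD^i\le W^i/12,\qquad\bar s^i\ge\tfrac{11}{12}\,p_iD^i.\tag{14}$$

Each visit to $i$ will deliver $p_iD^i$. Call $i$ *heavy* if $D^i>Q$. A heavy client has $p_i=1$. Set $q_i=0$ for heavy clients, and $q_i=p_iD^i\le Q$ for the others.

Let $P$ be a large power of two, and put $f_i=P/p_i$. Apply Proposition 2 to each class, with the vector $24Py_j/\varepsilon$ rounded up. Then apply Proposition 3. By (13), the tours cost at most

$$\frac{26280}\varepsilon\,c(\bar y)+\frac{16R}Q+o(1)$$

per period. The last term comes from rounding and vanishes as $P\to\infty$.

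*Step 4: Loading the vehicles.* Remove the heavy clients from the tours, and give each a direct trip in every period. Such a trip costs $2c^{0i}\le2c^{0i}D^i/Q$.

Cut each remaining tour into segments of load at most $2Q$, all but the last having load greater than $Q$. Close each segment through the depot. A cut in class $J_j$ costs at most $8\min_{i\in J_j}c^{0i}$. So the direct trips and the cuts together add at most $8R/Q$ per period on average.

In each period, assign the heavy clients to vehicles as in the packing that certifies the slack. Then assign the segments one at a time to a least loaded vehicle. By Proposition 3(ii), the total quantity delivered in the period is at most

$$D(I)+10Q\le K(C-12Q)+10Q\le K(C-2Q).$$

A least loaded vehicle therefore always has room for the next segment. Join the trips of each vehicle into one route by skipping the intermediate depot visits.

By (12), $24R/Q\le144\,c(\bar y)/\varepsilon$. For large $P$, the travel cost is thus at most $27000\,c(\bar y)/\varepsilon$ per period.

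*Step 5: Stocks.* Let client $i$ begin each block of $p_i$ periods with stock $(p_i-1)D^i$. It receives $p_iD^i$ once in the block. Its stock therefore stays in $[0,2(p_i-1)D^i]$ and returns to its starting value.

If $p_i=1$, this stock is zero. Otherwise it is at most $\min(W^i-D^i,3\bar s^i)$ by (14). The supplier's stock is at most $B\le2\bar s^0$.

It remains to reach these starting stocks from the given initial stocks. The packing that certifies the slack allows any delivery between $0$ and $D^i/(1-\varepsilon)$ to every client in every period. Using it, move each stock monotonically to its target. This takes a number of periods independent of $T$, so it does not affect the long-run cost. □

For $k=0$ or $k\ge2$, let $G_k(\varepsilon)$ be the supremum of

$$\frac{\limsup_T OPT(T)/T}{\liminf_T LP_k(T)/T}$$

over all stationary instances with slack $\varepsilon$ and positive denominator. The numbers of clients and vehicles are unrestricted.

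**Corollary 1.** *For every $k\ge2$ and $\varepsilon\in(0,1)$,*

$$\frac1{1032(k+1)^2\,\varepsilon}\ \le\ G_k(\varepsilon)\ \le\ G_0(\varepsilon)\ \le\ \frac{27000}\varepsilon.$$

**Proof.** The upper bounds follow from $LP_0\le LP_k\le OPT$ and Theorem 2.

Let $\varepsilon_r$ be the slack of the instance of Theorem 1 with parameter $r$. If $\varepsilon>\varepsilon_1$, the claimed lower bound is less than 1 and holds trivially. Otherwise take the largest $r$ with $\varepsilon_r\ge\varepsilon$. That instance has slack $\varepsilon$, and $\varepsilon_r\le2\varepsilon_{r+1}<2\varepsilon$. Theorem 1 now gives the bound. □

## 7. Final Remarks

The results limit the possible improvements of the arc formulation in two ways. On stationary instances with a fixed slack, no valid inequalities of any kind can raise the long-run bound by more than a constant factor. As the slack tends to zero, the worst-case gap grows as $1/\varepsilon$, and cuts confined to a fixed number of consecutive periods do not change this order.

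These are worst-case, long-horizon statements, and the constants have not been optimized. They are consistent with the gains that DR inequalities give on the benchmarks, which have short horizons and at most five vehicles. The instances of Theorem 1 need a fleet that grows as $1/\varepsilon$, and their clients have little or no storage. We do not determine the gap for a fixed fleet size, or its exact dependence on $k$. The proof of Theorem 2 uses symmetry, and we make no claim for asymmetric travel costs.
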